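# Wide Neural Networks Trained by Private Gradient Descent Forget the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy guarantee of differentially private stochastic gradient descent (DP-SGD) worsens with every step, even if only the final weights are released. For convex models this growth is known to stop. Whether it stops for deep networks has been open. We prove that it does for fully connected networks of any fixed depth and polynomial width, trained with clipping and weight decay: however long training lasts, only a final window of steps needs to be counted. We also find the exact privacy curve as the width tends to infinity, uniformly in the training time. In that limit, deep networks forget faster than their own linearizations, by a factor that grows with the depth.

## 1 Introduction

DP-SGD (Abadi et al., 2016) is the standard way to train neural networks privately. Its analysis treats every iterate as public, so the guarantee degrades without limit as training continues. Usually only the last iterate is released. For convex losses, hiding the others amplifies privacy (Feldman et al., 2018). With strong convexity or a bounded domain, the privacy loss then reaches a plateau (Chourasia et al., 2021; Altschuler & Talwar, 2022; Bok et al., 2024).

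Altschuler & Talwar (2022) ask whether such results extend to nonconvex models, and in particular to deep networks. Some structure is needed, since hiding the iterates gains nothing for certain nonconvex losses (Annamalai, 2024). The known nonconvex plateaus depend on the diameter of the parameter domain (Asoodeh & Diaz, 2023; Chien & Li, 2025), which grows with the number of weights. The bounds for weakly convex losses (Kong & Ribero, 2024) and for wide ReLU networks (Ye et al., 2023) grow with the training time. Romijnders & Koskela (2024) avoid the problem by training a convex surrogate. Does an actual deep network have the plateau of a convex model?

We show that it does once it is wide enough. To our knowledge, this is the first such guarantee for deep networks with every layer trained. The idea comes from Coker et al. (2021), who prove that wide mean-field variational networks ignore the data. They compare the learned distribution with the prior, obtain a bound on the displacement that does not depend on the width, and show that products of such displacements vanish from the output. We apply this comparison at each step of DP-SGD, where ignoring old data is desirable. We then identify the limiting privacy curve, which can be strictly better than the optimal convex bound.

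## 2 Background

**Networks.** For an input $x\in\mathbb R^d$ with $\|x\|=1$, a network with $L$ hidden layers of width $K$ computes

$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=K^{-1/2}\psi(z^l),\qquad f(\theta,x)=a\cdot h^L,$$

where $\theta=(W^1,\dots,W^L,a)$. We assume that $\psi$ is nonconstant and Lipschitz, and that $\psi'$ has bounded variation and is taken right-continuous. ReLU, tanh, erf and GELU all qualify. We write $\nabla f$ for the gradient in $\theta$ computed by backpropagation.

**Private training.** A dataset has at most $n$ examples. The loss $\ell(f,y)$ is convex in $f$, and its derivative $\ell'$ is $\beta$-Lipschitz. Starting from $\theta_0\sim\mathcal N(0,I)$, DP-SGD with weight decay iterates

$$\theta_{t+1}=\rho\,\theta_t-\eta\sum_{i\in B_t}\operatorname{clip}\big(\ell'(f(\theta_t,x_i),y_i)\,\nabla f(\theta_t,x_i)\big)+\eta\sigma Z_{t+1}.\tag{1}$$

Here $\rho\in(0,1)$, $\operatorname{clip}(g)=g/\max(1,\|g\|)$, and the $Z_t$ are independent standard Gaussian vectors. The batches $B_t$ are i.i.d. random subsets of the dataset, independent of the noise and the initialization. Without data, each weight has stationary variance

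$$s^2=\eta^2\sigma^2/(1-\rho^2).$$

When $s=1$, every data-free iterate is a draw from the prior $\mathcal N(0,I)$.

**Privacy.** The *privacy curve* of two laws $P,P'$ is $\delta(\varepsilon)=\sup_A\,[P(A)-e^\varepsilon P'(A)]$. An algorithm is $(\varepsilon,\delta)$-DP if $\delta(\varepsilon)\le\delta$ for its output laws on all adjacent datasets. Let $\delta^{\mathrm G}_\mu$ be the curve of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. For full batches and one added example, composing $T$ steps gives $\delta^{\mathrm G}_\mu$ with $\mu^2=T/\sigma^2$ (Dong et al., 2022). For convex models whose updates contract by $\rho$, one may replace $T$ by

$$\frac{1+\rho}{1-\rho},\tag{2}$$

and linear models attain this value as $T\to\infty$ (Bok et al., 2024).

**Kernels.** Fix a finite set $\mathcal X$ of inputs. For $r\in[-1,1]$, put $P^0_r(x,x')=x\cdot x'$ and $P^l_r(x,x')=\mathbb E[\psi(U)\psi(U')]$. Here $(U,U')$ is centered Gaussian with both variances $P^{l-1}_1(x,x)$ and covariance $rP^{l-1}_r(x,x')$. Define

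$$Q(r)=rP^L_r=\sum_{k\ge1}Q_kr^k .$$

This is the limiting output covariance of two networks whose weights have correlation $r$.

Expanding $\psi$ in Hermite polynomials writes $P^l_r$ as a power series in $rP_r^{l-1}$ with nonnegative coefficients (Daniely et al., 2016). By the Schur product theorem, each $Q_k$ is positive semidefinite. Write $Q_k(x,x')=\phi_k(x)\cdot\phi_k(x')$ with $\phi_k(x)\in\mathbb R^{\mathcal X}$.

The neural network Gaussian process (NNGP) kernel is $Q(1)$, and the neural tangent kernel (NTK) is $\Theta=\sum_kkQ_k$. Their diagonals do not depend on $x$. Set

$$\kappa=\frac{\Theta(x,x)}{Q(1)(x,x)},\qquad k_0=\min\{k:Q_k\ne0\}.$$

## 3 Main results

**Theorem 1.** *Fix $\psi$, $L$ and $S\ge1$. There are constants $C,G$, depending only on these, with the following property. Let $s\in[1/S,S]$ and $\varepsilon_0,\delta_0\in(0,1)$, and put*

$$R=\max\Big\{1,\ \eta\sigma,\ \frac{\eta n}{1-\rho}\Big\},\qquad m=\frac{\varepsilon_0}{\sqrt{2\log(2.5/\delta_0)}},\qquad \tau=\Big\lceil\frac1{1-\rho}\log\frac{4R}{m\eta\sigma}\Big\rceil .$$

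*Suppose that each batch has more than $b$ examples with probability at most $\delta_0/(4\tau)$, that $\eta\beta bG^2\le2\rho$, and that*

$$K\ \ge\ CR^2\Big(\frac{R(1+\beta R)}{m\eta\sigma}\Big)^{12}+C\log^2\frac{2n\tau}{\delta_0}.\tag{3}$$

*(a) Let two runs of length $T\ge\tau$ use arbitrary datasets for their first $T-\tau$ steps and a common dataset for the last $\tau$. Then, for every measurable $A$,*

$$\mathbb P(\theta_T\in A)\le e^{\varepsilon_0}\,\mathbb P(\theta'_T\in A)+\delta_0 .$$

*(b) Suppose that releasing $\tau$ consecutive iterates is $(\varepsilon,\delta)$-DP from every starting point. Then releasing $\theta_T$ is $(\varepsilon+\varepsilon_0,\ e^{\varepsilon_0}\delta+\delta_0)$-DP for every $T$.*

Any standard privacy accountant can therefore be stopped after $\tau$ steps, and it keeps its amplification by subsampling. The window $\tau$ matches (2) up to the logarithm. It depends on neither the width nor the input dimension.

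Theorem 1 does not follow from linearizing at initialization. Over a long run, weight decay erases $\theta_0$ and the noise replaces every feature. We compare instead with the data-free run, which moves along with the trained one. The proof, given in the supplementary material, adapts the three steps of Coker et al. (2021).

- **Step 1: compare with the prior.** Weight decay keeps the iterate within distance $R$ of the data-free iterate, at every time and width.
- **Step 2: bound the nonlinear terms.** A displacement of norm $R$ is shared among $K$ units per layer, so it barely changes the gradient.
- **Step 3: contract.** Each update is then nearly that of a strongly convex model. The model changes at every step, but the contraction factor does not.

This argument treats the changing features as harmless. They can also help. A past example moved the weights along a gradient that is no longer determined by the released network, and part of that move becomes undetectable.

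To measure this effect, we define a *limit model* with parameters $u=(u_k)_{k\ge1}$, $u_k\in\mathbb R^{\mathcal X}$, and linear output $F(u,x)=\sum_k\phi_k(x)\cdot u_k$. It starts from independent standard Gaussians and iterates

$$u_{k,t+1}=\rho^ku_{k,t}-\eta\,k\rho^{k-1}\sum_{i\in B_t}c_{i,t}\,\phi_k(x_i)+\sqrt{1-\rho^{2k}}\;Z_{k,t+1}.\tag{4}$$

Here $c_{i,t}$ is $\ell'(F(u_t,x_i),y_i)$ truncated to absolute value $\Theta(x_i,x_i)^{-1/2}$. Component $k$ decays $k$ times as fast as the network's weights.

**Theorem 2.** *Let $s=1$, and let all batches have size at most $b$, where $\eta\beta bG^2\le2\rho$. Fix two datasets with inputs in $\mathcal X$. Let $\delta_{K,T}$ be the privacy curve of the two laws of $\theta_T$, and $\delta_{\infty,T}$ that of the two laws of $u_T$. Then, for every $\varepsilon\ge0$,*

$$\lim_{K\to\infty}\ \sup_{T\ge0}\ |\delta_{K,T}(\varepsilon)-\delta_{\infty,T}(\varepsilon)|=0 .$$

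*For each $T$, the outputs $(f(\theta_t,x))_{t\le T,\,x\in\mathcal X}$ also converge in law to $(F(u_t,x))_{t\le T,\,x\in\mathcal X}$.*

The first statement covers an adversary who sees every weight. It yields the following plateau.

**Theorem 3.** *In Theorem 2, use full batches, let the datasets differ by one added example, and assume $\eta\beta nG^2\le\rho^{k_0}/2$. Then $\limsup_K\sup_T\delta_{K,T}(\varepsilon)\le\delta^{\mathrm G}_\mu(\varepsilon)$, where $\mu^2=T_{\mathrm{eff}}/\sigma^2$ and*

$$T_{\mathrm{eff}}=\min\Big\{\frac{1+\rho^{k_0}}{1-\rho^{k_0}},\ \ 8+\frac{38+9\log\kappa}{\kappa\,(1-\rho)}\Big\}.$$

## 4 Examples

**Odd activations.** If $\psi$ is odd, its constant Hermite coefficient is zero. This is the cancellation behind the theorem of Coker et al. (2021). Each layer then raises the lowest power of $r$ in $P_r^l$, so $k_0\ge L+1$. For tanh and erf networks, the plateau is strictly below (2). As $\rho\to1$, it is smaller by a factor of at least $L+1$.

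**ReLU.** The normalized ReLU correlation map has slope one at correlation one. The logarithmic derivative of $P_r^l(x,x)$ at $r=1$ therefore increases by one per layer, and $\kappa=L+1$. Hence $T_{\mathrm{eff}}=O\big(1+\log(L+1)/(L(1-\rho))\big)$.

**A lower bound.** Let one dataset be empty. Let the other contain one example, with a linear loss steep enough that clipping is always active. Then (4) is Gaussian with identity covariance. As $T\to\infty$, its curve tends to $\delta^{\mathrm G}_\mu$ with

$$\mu^2=\frac{\eta^2}{\Theta(x,x)}\sum_kQ_k(x,x)\Big(\frac{k\rho^{k-1}}{1-\rho^k}\Big)^2 .$$

Since $\eta^2\sigma^2=1-\rho^2$, dominated convergence gives $\sigma^2\mu^2\sim2/(\kappa(1-\rho))$ as $\rho\to1$. In this regime Theorem 3 is tight, for every activation and depth, up to a factor $O(1+\log\kappa)$. For deep linear networks, $\kappa=k_0=L+1$ and the leading constant is exact.

**Predictions.** Summing (4) over $k$ gives

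$$F(u_t,x)=\mathcal G_t(x)-\eta\sum_{j<t}\sum_{i\in B_j}\rho^{t-j-1}\,Q'(\rho^{t-j})(x,x_i)\;c_{i,j},\tag{5}$$

where $\mathcal G$ is a centered Gaussian process with covariance $Q(\rho^{|t-t'|})$. The data term survives as $K\to\infty$, so the network does learn from recent batches.

## 5 Discussion

Coker et al. (2021, 2022) show that the variational predictive of a wide network with an odd activation reverts to the prior. In our setting the displacement from the prior can depend on the current features, and so it can fit data. As the features are replaced, that dependence fades. The degrees $k$ in (4) describe how fast.

Equation (5) is a discrete-time, clipped form of the *neural dynamical kernel* of Avidan et al. (2023), who derived it by methods of statistical physics to connect the NTK and the NNGP. Theorem 2 proves this form and extends it from predictions to the information held in all the weights. Tiwary et al. (2026) show that width improves functional inequalities for classification posteriors. Lewkowycz & Gur-Ari (2020) observe, without noise, that homogeneity multiplies the effective rate of weight decay.

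Several of our tools are known. Lemma 1 is a variant of the gradient stability estimates of Allen-Zhu et al. (2019) and Lee et al. (2019). Song et al. (2021) observed that clipping preserves convexity for generalized linear models. The noise shifts in the proof of Theorem 3 follow Feldman et al. (2018), and the first of the two schedules is that of Bok et al. (2024).

The results have limits. The width in (3) is polynomial but far above practical sizes. Theorems 2 and 3 are asymptotic statements about fixed datasets. We use a scalar output, weight decay and a random initialization; adversarially chosen initial weights can preserve leakage (Feng & Tramèr, 2024). Finally, faster forgetting also reduces the influence of the data on predictions, so Theorem 3 alone does not give a better tradeoff between privacy and accuracy.

# Supplementary material

## A Proofs

The positive constants $c,C$ depend only on $\psi,L,S$ and may change from line to line. By the chain rule for Lipschitz functions of one variable, $\nabla f$ is the weak gradient of $f$, and it integrates to the increment of $f$ along every segment.

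### A.1 Lemmas

**Lemma 1.** *Let $\xi\sim\mathcal N(0,v^2I)$ with $v\in[1/S,S]$. Fix $x$ and $\omega\in[K^{-1/2},1]$. With probability at least $1-Ce^{-c\sqrt K}$, we have $c\le\|\nabla f(\xi,x)\|\le G$ and*

$$\|\nabla f(\tilde\xi,x)-\nabla f(\xi,x)\|\le C\omega^{1/6}$$

*for every $\tilde\xi$ such that each layer of $\tilde\xi-\xi$ has operator norm at most $\omega\sqrt K$.*

*Proof.* Backpropagation computes

$$g^L=a/\sqrt K,\qquad p^l=\psi'(z^l)\odot g^l,\qquad g^{l-1}=(W^l)^\top p^l/\sqrt K .$$

The blocks of $\nabla f$ are $p^l(h^{l-1})^\top$ and $h^L$. Let $\nu$ be the total variation measure of $\psi'$, and put $r=\omega^{2/3}$. Each of the following holds at $\xi$ with the stated probability.

(i) *The norms $\|z^1\|$, $\|a\|$ and $\|W^l\|_{\rm op}$ for $l\ge2$ are at most $C\sqrt K$.* These are standard Gaussian bounds. They give $\|h^l\|,\|g^l\|\le C$, and so $\|\nabla f\|\le G$.

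(ii) *For each $l$, $\|h^l\|\ge c$ and $\sum_j\nu([z^l_j-r,z^l_j+r])\le CrK$.* Given $h^{l-1}$ with norm in $[c,C]$, the $z_j^l$ are i.i.d. centered Gaussians with variance bounded above and below. Thus $|\psi(z^l_j)|\ge c$ with probability at least $c$. The bounded variable $\nu([z^l_j-r,z^l_j+r])$ has mean at most $Cr$, by Fubini's theorem. Chernoff's bound and induction on $l$ give (ii), because $rK\ge K^{2/3}$. In particular, $\|\nabla f\|\ge\|h^L\|\ge c$.

(iii) *For each $l$, $\|g^l\|_4\le CK^{-1/4}$.* Given hidden weights satisfying (i), we have $\sqrt Kg^l=Ma$ with $\|M\|_{\rm op}\le C$. The function $a\mapsto\|Ma\|_4$ is $C$-Lipschitz and has mean at most $CK^{1/4}$. Gaussian concentration gives (iii).

Mark quantities at $\tilde\xi$ with a tilde. Forward induction gives $\|\tilde z^l-z^l\|\le C\omega\sqrt K$ and $\|\tilde h^l-h^l\|\le C\omega$. So at most $C\omega^2K/r^2=CrK$ coordinates of $z^l$ move by more than $r$. At each other coordinate, $\psi'$ changes by at most $\nu([z_j^l-r,z_j^l+r])$. Since $\psi'$ is bounded, (ii) gives $\|\psi'(\tilde z^l)-\psi'(z^l)\|_4^4\le CrK$. By Cauchy–Schwarz and (iii),

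$$\|(\psi'(\tilde z^l)-\psi'(z^l))\odot g^l\|\le Cr^{1/4}=C\omega^{1/6}.$$

Therefore

$$\|\tilde p^l-p^l\|\le C\|\tilde g^l-g^l\|+C\omega^{1/6},\qquad \|\tilde g^{l-1}-g^{l-1}\|\le C\|\tilde p^l-p^l\|+C\omega .$$

Backward induction from $\|\tilde g^L-g^L\|\le\omega$ completes the proof. ∎

For the next lemma, take independent weight vectors $\Xi_1,\dots,\Xi_J\sim\mathcal N(0,I)$, and put $\xi(\alpha)=\sum_j\alpha_j\Xi_j$. For orthonormal $\alpha,\zeta\in\mathbb R^J$, define

$$F_K(\alpha,x)=f(\xi(\alpha),x),\qquad N_K(\alpha,\zeta,x)=\nabla f(\xi(\alpha),x)\cdot\xi(\zeta).$$

Let $V_k:(\mathbb R^J)^{\otimes k}\to\mathbb R^{\mathcal X}$ be independent linear maps with i.i.d. standard Gaussian entries. Let $\partial_\zeta\alpha^{\otimes k}$ be the sum of the $k$ tensors obtained by replacing one factor $\alpha$ with $\zeta$. It has norm $\sqrt k$. Define

$$F_\infty(\alpha,x)=\sum_k\phi_k(x)\cdot V_k\alpha^{\otimes k},\qquad N_\infty(\alpha,\zeta,x)=\sum_k\phi_k(x)\cdot V_k\,\partial_\zeta\alpha^{\otimes k}.$$

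**Lemma 2.** *The kernel $\Theta$ is finite. Every finite family of the variables $F_K,N_K$ converges jointly in law to the corresponding family of $F_\infty,N_\infty$. The Gram matrix $\hat\Theta$ of the gradients $\nabla f(\xi(\alpha),x)$, $x\in\mathcal X$, converges in probability to $\Theta$.*

*Proof.* Condition on the layers below $l$. The preactivations in layer $l$ are then Gaussian and i.i.d. across units, with covariance $(\alpha\cdot\alpha')\,h^{l-1}(\alpha,x)\cdot h^{l-1}(\alpha',x')$. By Chebyshev's inequality and induction,

$$h^l(\alpha,x)\cdot h^l(\alpha',x')\to P^l_{\alpha\cdot\alpha'}(x,x')$$

in probability. So $F_K$ converges to the centered Gaussian field with covariance $Q(\alpha\cdot\alpha')$, which is $F_\infty$.

We approximate $N_K$ by finite differences. Put $\alpha_e=\alpha\cos e+\zeta\sin e$ and

$$D_e=F_K(\alpha_e,x)-F_K(\alpha,x),\qquad \nabla_e=\nabla f(\xi(\alpha_e),x).$$

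The norm $\|\nabla_0\|$ is bounded by a polynomial in the normalized operator norms of the layers, so its moments are bounded uniformly in $K$.

Along the arc from $\alpha$ to $\alpha_e$, the velocity of the weights is standard Gaussian and independent of their position. Hence $\mathbb ED_e^2\le e^2\,\mathbb E\|\nabla_0\|^2$. Letting $K\to\infty$ gives $\sum_kQ_k(x,x)(1-\cos^ke)\le Ce^2$. Letting $e\to0$ shows that $\Theta$ is finite.

Next, $\mathbb EN_K^2=\mathbb E\|\nabla_0\|^2$. Gaussian integration by parts in $\xi(\zeta)$ gives $\mathbb E[D_eN_K]=\sin e\;\mathbb E[\nabla_0\cdot\nabla_e]$. Expanding the square,

$$\mathbb E(D_e/e-N_K)^2\le\mathbb E\|\nabla_e-\nabla_0\|^2+Ce^2 .$$

With probability tending to one, the layers of $\xi(\alpha_e)-\xi(\alpha)$ have operator norm at most $3e\sqrt K$. By Lemma 1 and the moment bounds, the upper limit of the right side as $K\to\infty$ is at most $Ce^{1/3}$.

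In the limit field, the finite differences tend to $N_\infty$ in $L^2$ as $e\to0$, because the squared error in degree $k$ is dominated by $4kQ_k(x,x)$. Taking $K\to\infty$ and then $e\to0$ proves joint convergence.

Finally, $N_K(\alpha,\zeta,\cdot)$ is $\mathcal N(0,\hat\Theta)$ given $\xi(\alpha)$, and it converges in law to $\mathcal N(0,\Theta)$. Evaluate its characteristic function at $v$ and $\sqrt2\,v$. This shows that $\exp(-v^\top\hat\Theta v/2)$ has limiting mean $\exp(-v^\top\Theta v/2)$ and vanishing variance. Hence $\hat\Theta\to\Theta$ in probability. ∎

### A.2 Proof of Theorem 1

Give both runs the same initialization, the same noise, and the same last $\tau$ batches.

**Step 1: compare with the prior.** Define $\xi_0=\theta_0$ and $\xi_{t+1}=\rho\xi_t+\eta\sigma Z_{t+1}$. The entries of $\xi_t$ are independent centered Gaussians with standard deviation between $1$ and $s$. Clipped gradients have norm at most one, so

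$$\|\theta_{t+1}-\xi_{t+1}\|\le\rho\|\theta_t-\xi_t\|+\eta n .$$

Thus $\theta_t$, and likewise $\theta'_t$, lies within distance $R$ of $\xi_t$ for every $t$. This bound is deterministic.

**Step 2: bound the nonlinear terms.** Let $\mathcal E$ be the event that the following hold for all $T-\tau\le t<T$:

- $|B_t|\le b$;
- the conclusion of Lemma 1 holds at $\xi_t$, with $\omega=R/\sqrt K$, for every input in the common dataset.

By (3) and a union bound, $\mathbb P(\mathcal E^c)\le\delta_0/2$. Only $\tau$ times enter this union bound, whatever the value of $T$. The event $\mathcal E$ does not depend on $Z_T$.

Work on $\mathcal E$, fix such a $t$, and let $\Delta=C(R^2/K)^{1/12}$ be the error in Lemma 1. Put

$$v_i=\nabla f(\xi_t,x_i),\qquad \bar f_i(\theta)=f(\xi_t,x_i)+v_i\cdot(\theta-\xi_t).$$

For $\|\theta-\xi_t\|\le R$, we have $\|\nabla f(\theta,x_i)-v_i\|\le\Delta$ and $|f(\theta,x_i)-\bar f_i(\theta)|\le R\Delta$.

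For any scalar $\lambda$, the map $g\mapsto\operatorname{clip}(\lambda g)$ has local Lipschitz constant at most $1/\|g\|$. By (3), $\Delta\le\|v_i\|/2$. Replacing $\nabla f(\theta,x_i)$ with $v_i$ therefore changes the clipped gradient by at most $C\Delta$. Then replacing $f$ with $\bar f_i$ changes it by at most $\beta GR\Delta$, since clipping is 1-Lipschitz.

So the noiseless part of (1) is within $C\eta n(1+\beta R)\Delta$ of

$$\Phi_t(\theta)=\rho\theta-\eta\sum_{i\in B_t}\gamma_i(\bar f_i(\theta))\,v_i ,$$

where $\gamma_i$ is $\ell'(\cdot,y_i)$ truncated to absolute value $1/\|v_i\|$.

**Step 3: contract.** Each $\gamma_i$ is nondecreasing and $\beta$-Lipschitz. Hence, for some $\beta_i\in[0,\beta]$,

$$\Phi_t(\theta)-\Phi_t(\theta')=\Big(\rho I-\eta\sum_{i\in B_t}\beta_iv_iv_i^\top\Big)(\theta-\theta').$$

Since $\eta\beta bG^2\le2\rho$, this matrix has spectrum in $[-\rho,\rho]$. The runs are at most $2R$ apart at time $T-\tau$. On $\mathcal E$, therefore,

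$$\|\theta_T-\theta'_T\|\le2R\rho^\tau+CR(1+\beta R)\Delta\le m\eta\sigma ,$$

by the choice of $\tau$ and (3).

Condition on everything except $Z_T$. The final iterates are Gaussian with covariance $\eta^2\sigma^2I$, and on $\mathcal E$ their means are at most $m\eta\sigma$ apart. The Gaussian mechanism bound (Dwork & Roth, 2014, Theorem A.1) says that two such laws satisfy $P(A)\le e^{\varepsilon_0}P'(A)+\delta_0/2$. Averaging and adding $\mathbb P(\mathcal E^c)$ proves (a).

Part (b) is immediate for $T\le\tau$. For $T>\tau$ and adjacent datasets $\mathcal D,\mathcal D'$, let $\tilde\theta_T$ use $\mathcal D'$ for $T-\tau$ steps and $\mathcal D$ afterwards. Apply (a), and then apply the hypothesis conditionally on the iterate at time $T-\tau$:

$$\mathbb P(\theta_T(\mathcal D)\in A)\le e^{\varepsilon_0}\mathbb P(\tilde\theta_T\in A)+\delta_0\le e^{\varepsilon_0}\big(e^\varepsilon\,\mathbb P(\theta_T(\mathcal D')\in A)+\delta\big)+\delta_0 .$$

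This proves (b). ∎

### A.3 Proof of Theorem 2

Keep $T$ fixed until Step 4, and recall that $\eta\sigma=\sqrt{1-\rho^2}$. Let $\alpha_0,\zeta_1,\dots,\zeta_T$ be an orthonormal basis of $E=\mathbb R^{T+1}$, and put $\alpha_{t+1}=\rho\alpha_t+\eta\sigma\zeta_{t+1}$. Then $\xi_t=\xi(\alpha_t)$ is the data-free run, with noise $Z_t=\xi(\zeta_t)$. For $K\le\infty$, let $X_K$ collect all the variables $F_K(\alpha_t,x)$ and $N_K(\alpha_t,\zeta_{t+1},x)$.

**Step 1: the likelihood ratio of the network.** The data term in (1) shifts the noise by a function of the current iterate. Given the batches, the trained path therefore has the following density with respect to the data-free path:

$$\prod_{t<T}\exp\Big(-\frac1\sigma\sum_{i\in B_t}c_{i,t}\,N_K(\alpha_t,\zeta_{t+1},x_i)-\frac1{2\sigma^2}\sum_{i,j\in B_t}c_{i,t}c_{j,t}\,\hat\Theta_t(x_i,x_j)\Big).\tag{6}$$

Here $\hat\Theta_t$ is the Gram matrix of the gradients at $\xi_t$. The coefficient $c_{i,t}$ is $\ell'(F_K(\alpha_t,x_i),y_i)$ truncated to absolute value $\hat\Theta_t(x_i,x_i)^{-1/2}$.

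Average (6) over the finitely many batch sequences, and call the result $M(X_K,\hat\Theta)$. The function $M$ does not depend on $K$, and it is continuous wherever the Gram matrices have positive diagonal. Each shift has norm at most $n/\sigma$, so $\mathbb EM^2\le\exp(Tn^2/\sigma^2)$. The density of $\theta_T$ with respect to the prior is

$$\Lambda_K=\mathbb E[M(X_K,\hat\Theta)\mid\xi_T].$$

Using primes for the second dataset, $\delta_{K,T}(\varepsilon)=\mathbb E(\Lambda_K-e^\varepsilon\Lambda_K')_+$.

**Step 2: the likelihood ratio of the limit model.** Expand

$$\alpha_{t+1}^{\otimes k}=\rho^k\alpha_t^{\otimes k}+\eta\sigma\rho^{k-1}\,\partial_{\zeta_{t+1}}\alpha_t^{\otimes k}+Y_{k,t},$$

where every term of $Y_{k,t}$ has at least two factors $\zeta_{t+1}$. The last two summands are orthogonal to each other and to all tensors built from $\alpha_0,\zeta_1,\dots,\zeta_t$.

It follows that $u_{k,t}=V_k\alpha_t^{\otimes k}$ is the data-free version of (4). Its noise splits into two independent parts, $V_kY_{k,t}$ and $\eta\sigma\rho^{k-1}\sqrt k\,Z'_{k,t+1}$, where

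$$Z'_{k,t+1}=k^{-1/2}V_k\,\partial_{\zeta_{t+1}}\alpha_t^{\otimes k}$$

is standard Gaussian.

The data term in (4) amounts to shifting $Z'_{k,t+1}$ by $-\sigma^{-1}\sum_{i\in B_t}c_{i,t}\sqrt k\,\phi_k(x_i)$. The vectors $(\sqrt k\,\phi_k(x))_k$ have Gram matrix $\Theta$, and their pairings with $Z'_{\cdot,t+1}$ are $N_\infty(\alpha_t,\zeta_{t+1},x)$. By the Cameron–Martin formula, the likelihood ratio is $M(X_\infty,\Theta)$, with the same function $M$ and the same second moment bound.

Put $\Lambda_\infty=\mathbb E[M(X_\infty,\Theta)\mid u_T]$. Then $\delta_{\infty,T}(\varepsilon)=\mathbb E(\Lambda_\infty-e^\varepsilon\Lambda'_\infty)_+$.

**Step 3: condition on the last iterate.** Convergence in law does not by itself pass through conditional expectations, so we compute their moments. Embed $p$ isometric copies $E_1,\dots,E_p$ of $E$ in $\mathbb R^{1+pT}$. Choose them to share $\alpha_T$, with mutually orthogonal complements of $\alpha_T$. They define copies $X_K^{(1)},\dots,X_K^{(p)}$ of $X_K$. For finite $K$, these are conditionally i.i.d. given $\xi_T$.

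For $A\in E_i^{\otimes k}$ and $A'\in E_j^{\otimes k}$ with $i\ne j$, we have

$$\langle A,A'\rangle=\langle A,\alpha_T^{\otimes k}\rangle\,\langle A',\alpha_T^{\otimes k}\rangle .$$

This is clear for product tensors and extends by linearity. So the copies $X_\infty^{(j)}$ are conditionally i.i.d. given $u_T=(V_k\alpha_T^{\otimes k})_k$. For bounded continuous functions $\varphi_1,\dots,\varphi_p$, Lemma 2 gives

$$\mathbb E\prod_j\mathbb E[\varphi_j(X_K)\mid\xi_T]=\mathbb E\prod_j\varphi_j(X_K^{(j)})\ \longrightarrow\ \mathbb E\prod_j\mathbb E[\varphi_j(X_\infty)\mid u_T].$$

Fix $H>0$, and take each $\varphi_j$ to be $\min(M(\cdot,\Theta),H)$ or $\min(M'(\cdot,\Theta),H)$. The two resulting conditional expectations are bounded, and all their mixed moments converge. They therefore converge jointly in law.

Truncation at $H$ changes each likelihood ratio by at most $\exp(Tn^2/\sigma^2)/H$ in $L^1$. After truncation, replacing $\hat\Theta$ with $\Theta$ has vanishing $L^1$ cost, by Lemma 2 and the tightness of $X_K$. Letting $K\to\infty$ and then $H\to\infty$ gives $\delta_{K,T}(\varepsilon)\to\delta_{\infty,T}(\varepsilon)$.

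The same estimates give $\mathbb E[\varphi(X_K)M(X_K,\hat\Theta)]\to\mathbb E[\varphi(X_\infty)M(X_\infty,\Theta)]$ for bounded continuous $\varphi$. This proves convergence of the outputs.

**Step 4: make the limit uniform in time.** Fix $\varepsilon_0,\delta_0\in(0,1)$, which fixes $\tau$ independently of $K$. Apply Theorem 1(a) with one run using the empty dataset for its first $T-\tau$ steps. Since $s=1$, that run ends with the law of $\theta_\tau$.

For all large $K$ and all $T\ge\tau$, the laws of $\theta_T$ and $\theta_\tau$ are thus within $e^{\varepsilon_0}-1+\delta_0$ in total variation. Consequently,

$$|\delta_{K,T}(\varepsilon)-\delta_{K,\tau}(\varepsilon)|\le(1+e^\varepsilon)(e^{\varepsilon_0}-1+\delta_0).$$

By Step 3, the same inequality holds for $K=\infty$, and convergence is uniform over the finitely many $T\le\tau$. Since $\varepsilon_0$ and $\delta_0$ are arbitrary, it is uniform over all $T$. ∎

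### A.4 Proof of Theorem 3

By Theorem 2, it suffices to bound $\delta_{\infty,T}$ for each $T$. Lemmas 1 and 2 give $\Theta(x,x)\le G^2$.

**Step 1: rescale.** Put $w_k=u_k/\sqrt{k\rho^{k-1}}$ and $\chi(x)=(\sqrt{k\rho^{k-1}}\,\phi_k(x))_k$. Let $A$ multiply component $k$ by $\rho^k$. Then the output is $\chi(x)\cdot w$, and (4) becomes

$$w_{t+1}=Aw_t-\eta\sum_ic_{i,t}\,\chi(x_i)+\text{noise}.$$

The noise in component $k$ has variance $(1-\rho^{2k})/(k\rho^{k-1})$. This is at least $1-\rho^2=\eta^2\sigma^2$, because $\sum_{j<k}\rho^{2j}\ge k\rho^{k-1}$. Also $\|\chi(x)\|^2\le\Theta(x,x)$.

Suppose the two runs differ by $\eta D$, with $D\in\ell^2$ supported on components $k\ge k_0$. One step with common noise changes $D$ to

$$D'=(A-H)D+e .$$

Here $H=\eta\sum_i\beta_i\,\chi(x_i)\chi(x_i)^\top$, with $\beta_i\in[0,\beta]$, comes from the shared examples. It satisfies $0\preceq H\preceq\frac12\rho^{k_0}I$. The vector $e=\lambda\chi(x)$, with $\lambda^2\le1/\Theta(x,x)$, comes from the added example. The vector $D'$ is again supported on $k\ge k_0$.

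**Step 2: bound the growth of the gap.** On those components, $\|A-H\|_{\rm op}\le\rho^{k_0}$. Since $\|e\|\le1$,

$$\|D'\|\le\rho^{k_0}\|D\|+1.\tag{7}$$

For a second bound, put $\Gamma=I-A+H$, so that $(1-\rho)I\preceq I-A\preceq\Gamma\preceq\frac32I$. Write $\|v\|_\Gamma^2=v^\top\Gamma v$. Let $y=\Gamma^{-1}e$ and $J=1/(\kappa(1-\rho))$. Since $1-\rho^k\ge(1-\rho)k\rho^{k-1}$,

$$\|y\|_\Gamma^2\le e^\top(I-A)^{-1}e\le\frac1{\Theta(x,x)}\sum_k\frac{k\rho^{k-1}}{1-\rho^k}\,Q_k(x,x)\le J .$$

Now $D'=D-\Gamma(D-y)$, so

$$\begin{aligned}\|D'\|^2&\le\|D\|^2-\tfrac12\|D-y\|_\Gamma^2+2\|y\|_\Gamma\|D-y\|_\Gamma\\&\le\|D\|^2-\tfrac14\|D-y\|_\Gamma^2+4J .\end{aligned}$$

Using $\|D-y\|^2_\Gamma\ge\frac12\|D\|_\Gamma^2-J$, we obtain

$$\|D'\|^2\le\Big(1-\frac{1-\rho}8\Big)\|D\|^2+5J.\tag{8}$$

**Step 3: close the gap with the noise.** Start the runs at the same point, and choose radii $r_j\ge0$ with $r_0=0$. In the step ending at time $T-j$, shift the second run's noise so that the gap $D'$ is projected onto the ball of radius $r_j$. The runs then agree at time $T$. Each shift is determined by the initial point and the earlier shifted noise.

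Suppose these shifts have norms at most $\eta a_j$, for deterministic numbers $a_j$. The composition theorem of Dong et al. (2022) states that adaptively composing mechanisms with curves at most $\delta^{\mathrm G}_{\mu_j}$ gives a curve at most $\delta^{\mathrm G}_\mu$, where $\mu^2=\sum_j\mu_j^2$. Apply it to the shifted and unshifted noise, with $\mu_j=a_j/\sigma$. The final laws on the two datasets are the images of these two noise laws under one map. Hence $\delta_{\infty,T}\le\delta^{\mathrm G}_\mu$ with $\sigma^2\mu^2=\sum_ja_j^2$.

For the first bound, put $q=\rho^{k_0}$ and $r_j=(1-q^j)/(1-q)$. By (7), we may take

$$a_j=qr_{j+1}+1-r_j=(1+q)q^j,\qquad\text{so}\qquad\sum_ja_j^2\le\frac{1+q}{1-q}.$$

For the second bound, put $r_j=\min(j,\sqrt{Jj})$. Three estimates apply.

- By (7), we may take $a_j\le r_{j+1}+1-r_j\le2$ for every $j$.
- By (8), we may take $a_j\le\sqrt{J(j+6)}-\sqrt{Jj}\le3\sqrt{J/j}$ for $j\ge J$.
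- Projection only shrinks the gap, so (8) keeps $\|D'\|^2\le40J/(1-\rho)=40\kappa J^2$ at all times. We may therefore take $a_j=0$ for $j\ge40\kappa J$.

Use the first estimate for $j<J+1$ and the other two for larger $j$. This gives

$$\sum_ja_j^2\le4(J+2)+9J\log(40\kappa)\le8+(38+9\log\kappa)\,J .$$

Taking the better of the two schedules proves the theorem. ∎
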